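# Replacing the Number of Blocks by the Number of Constraints: A Shapley–Folkman Principle for Small-Penalty ADMM on Randomly Perturbed Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel versions of the alternating direction method of multipliers (ADMM) for $m$ blocks use proximal weights of order $m$ or an extension step of order $1/m$. We show that, for randomly perturbed problems and a small penalty, the number $n$ of coupling constraints can take the place of $m$. We consider closed convex blocks with uniformly bounded domains and a bounded optimal multiplier. The linear costs and the right-hand side have independent log-Lipschitz densities, and $m$ is at least the log-Lipschitz constant. If a scheme satisfies a standard contraction inequality on every set of $n$ blocks, and the penalty is a sufficiently small multiple of $1/m$, then with high probability the scheme converges linearly on all $m$ blocks. The rate is polynomial in the model parameters and independent of $m$. No smoothness, strong convexity or sparsity is assumed. In this setting the partial PPA symmetric ADMM admits the extension step $1/(2n)$, whereas every choice of its parameters that is safe in the worst case needs $\Omega(m)$ iterations per digit on some perturbed knapsack problems. In the same setting the direct Gauss–Seidel extension of ADMM converges for any number of blocks when $n\le2$, and it can be unstable for every penalty when $n=3$.

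**Keywords:** Separable convex optimization, Multiple blocks, Symmetric ADMM, Shapley–Folkman theorem, Smoothed analysis, Linear convergence.

## 1 Introduction

This paper concerns the separable convex program

$$\min\Big\{\sum_{j=1}^m f_j(x_j)\ \Big|\ \sum_{j=1}^m A_jx_j=c,\ \ x_j\in\mathcal X_j,\ j=1,\dots,m\Big\},\tag{1.1}$$

where the $f_j$ are closed convex functions, the $\mathcal X_j$ are closed convex sets and $c\in\mathbb R^n$. We have in mind the case $m\gg n$, in which many agents share a few resources. The augmented Lagrangian with penalty $\beta>0$ is

$$\mathcal L_\beta(x,\lambda)=\sum_jf_j(x_j)-\Big\langle\lambda,\sum_jA_jx_j-c\Big\rangle+\frac\beta2\Big\|\sum_jA_jx_j-c\Big\|^2 .$$

The direct extension of ADMM minimizes it one block at a time:

$$\begin{cases}x_j^{k+1}=\arg\min_{x_j\in\mathcal X_j}\mathcal L_\beta(x_1^{k+1},\dots,x_{j-1}^{k+1},x_j,x_{j+1}^k,\dots,x_m^k,\lambda^k),\quad j=1,\dots,m,\\ \lambda^{k+1}=\lambda^k-T\beta\big(\sum_jA_jx_j^{k+1}-c\big).\end{cases}\tag{1.2}$$

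For $m=2$ it converges when $0<T<(1+\sqrt5)/2$ [1]. Chen, He, Ye and Yuan [2] showed that it can diverge for $m=3$.

Convergence can be restored by parallel updates combined with damping [3] or proximal terms [4]. Building on [5, 6], Shen, Zuo and Yu [7] divided the blocks into groups of sizes $p$ and $q=m-p$ and proposed the partial PPA symmetric ADMM (P3SADMM):

$$\begin{cases}\bar x_j^k=\arg\min_{x_j\in\mathcal X_j}\mathcal L_\beta(x_1^k,\dots,x_j,\dots,x_m^k,\lambda^k)+\frac{\sigma\beta}2\|A_j(x_j-x_j^k)\|^2,&j\le p,\\ \lambda^{k+\frac12}=\lambda^k-\tau\beta\big(\sum_{j\le p}A_j\bar x_j^k+\sum_{j>p}A_jx_j^k-c\big),\\ \bar x_j^k=\arg\min_{x_j\in\mathcal X_j}\mathcal L_\beta(\bar x_1^k,\dots,\bar x_p^k,x_{p+1}^k,\dots,x_j,\dots,x_m^k,\lambda^{k+\frac12}),&j>p,\\ \bar\lambda^k=\lambda^{k+\frac12}-s\beta\big(\sum_jA_j\bar x_j^k-c\big),\\ (x^{k+1},\lambda^{k+1})=(1-\alpha)(x^k,\lambda^k)+\alpha(\bar x^k,\bar\lambda^k).\end{cases}\tag{1.3}$$

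Their convergence conditions can be written as $\sigma>p-1$ together with

$$\tau+s>0,\quad q\tau<1,\quad 0<\alpha<2,\quad (2-\alpha)\big(2-\alpha(\tau+s)\big)(1-q\tau)>q(1-\tau)^2.\tag{1.4}$$

The scheme leaves arbitrarily many subproblems free of proximal terms, in the hope of faster convergence. However, (1.4) forces $\alpha<2/q$. Each additional block is therefore paid for, either through $\sigma$ or through $\alpha$.

This cost is known to be avoidable under special structure, such as nearly orthogonal $A_j$ [4] or constraints that each involve few blocks [8, 9]. With a small penalty, (1.2) converges if all the objectives, or all but two, are strongly convex [10, 11]. Linear rates for multi-block schemes are known under error bounds [12] or strong convexity [13].

Randomness offers another route, as in smoothed analysis [14]. Quadratic growth holds for almost every linear perturbation of a convex function [15], and random linear perturbations have recently been used in stochastic optimization [16]. Linear rates with polynomial constants have been proved for perturbed matrix games [17] and random linear programs [18]. Those bounds grow polynomially with the number of variables.

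Our starting point is the Shapley–Folkman theorem [19]. It says that a point in a sum of convex hulls in $\mathbb R^n$ needs the convex hull of at most $n$ summands. In optimization it is used to bound duality gaps [20, 21, 22]. We prove a counterpart for the stability of ADMM.

The following results assume bounded domains, a bounded multiplier and the perturbation model of Section 2. The convergence statements also require $\beta=b/m$ with $b$ sufficiently small.

- With high probability, all but $n$ blocks together satisfy a growth inequality of the kind that uniform strong convexity would give (Lemma 3.1).
- Consequently, a scheme that is contractive on every $n$ blocks, in the sense of Definition 3.1, converges linearly with high probability. The rate does not depend on $m$ (Theorem 3.1).
- In the conditions for (1.3), $p$ and $q$ can be replaced by $\min\{p,n\}$ and $\min\{q,n\}$. No parameters that are safe in the worst case achieve a rate independent of $m$ (Theorems 4.1 and 4.2).
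- The scheme (1.2) converges for all $m$ when $n\le2$. The corresponding estimate fails for $n=3$ (Theorem 4.3).

These results concern the perturbed problem and stationary ADMM iterations. Dual cutting-plane methods also need few rounds when $n$ is small, but they use a different and heavier coordination step.

Section 2 describes the model and two probabilistic tools. Section 3 gives the general scheme and its convergence analysis. Section 4 treats (1.3) and (1.2), and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_1,\dots,\mathbf e_n$ for the coordinate vectors of $\mathbb R^n$. For $v=(v_1,\dots,v_m)\in(\mathbb R^n)^m$, let $\|v\|_1=\sum_j\|v_j\|$. For an index set $I$, the vector $v_I$ keeps the blocks in $I$ and sets the others to zero.

The schemes above involve $x_j$ only through $z_j=A_jx_j$ and the function

$$\theta_j(z_j)=\inf\{f_j(x_j)\mid x_j\in\mathcal X_j,\ A_jx_j=z_j\}.$$

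If $A_j$ has full column rank, convergence of $z_j$ gives convergence of $x_j$. Adding linear costs $\xi_j\in\mathbb R^n$, we therefore study

$$\min\Big\{\sum_j\big(\theta_j(z_j)-\langle\xi_j,z_j\rangle\big)\ \Big|\ \sum_jz_j=c\Big\}.\tag{2.1}$$

**Assumption A.** Each $\theta_j$ is closed, proper and convex, and its domain has diameter at most $1$.

**Assumption B.** The vectors $\xi_1,\dots,\xi_m,c/m$ are independent. They have positive densities whose logarithms are $\omega$-Lipschitz, where $1\le\omega\le m$.

We denote the density of $\xi_j$ by $\varphi_j$ and that of $c$ by $\psi$. Thus $\log\psi$ is $(\omega/m)$-Lipschitz. For example, one may start from arbitrary data and add independent Laplace noise of scale $\varsigma$ to each coordinate of $\xi_j$ and $c/m$. This gives $\omega=\sqrt n/\varsigma$.

A KKT pair $(z^*,\lambda^*)$ satisfies $\sum_jz_j^*=c$ and $\lambda^*+\xi_j\in\partial\theta_j(z_j^*)$ for all $j$. Let $\mathcal V_\xi(c)$ be the optimal value of (2.1), and let $h_j=\theta_j^*$ be the conjugate of $\theta_j$. We use the following standard facts [23].

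- The function $\mathcal V_\xi$ is closed and convex, and the minimum defining it is attained when finite.
- Each $h_j$ is finite, and its subgradients lie in $\operatorname{dom}\theta_j$.
- The multipliers are the elements of $\partial\mathcal V_\xi(c)$. They are also the minimizers of $\sum_jh_j(\lambda+\xi_j)-\langle c,\lambda\rangle$.

A convex function is differentiable at almost every point of its domain. Hence, almost surely, (2.1) is either infeasible or has exactly one multiplier.

Given a KKT pair, define the Lagrangian gap

$$\Delta(v)=\sum_j\Delta_j(v_j),\qquad \Delta_j(v_j)=\theta_j(z_j^*+v_j)-\theta_j(z_j^*)-\langle\lambda^*+\xi_j,v_j\rangle\ge0 .$$

Define also the second differences

$$D_j(\lambda,y)=h_j(\lambda+\xi_j+y)+h_j(\lambda+\xi_j-y)-2h_j(\lambda+\xi_j)\ge0 .$$

The conjugate of $\Delta_j$ is $\Delta_j^*(y)=h_j(\lambda^*+\xi_j+y)-h_j(\lambda^*+\xi_j)-\langle y,z_j^*\rangle\ge0$. Since $\Delta_j^*(y)+\Delta_j^*(-y)=D_j(\lambda^*,y)$, Fenchel's inequality gives

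$$\Delta_j(v_j)\ge|\langle y,v_j\rangle|-D_j(\lambda^*,y)\qquad\forall\, y,v_j\in\mathbb R^n.\tag{2.2}$$

**Remark 2.1** The main theorem is stated for $\|\lambda^*\|\le1$. Like the unit diameter, this is a normalization. For diameters at most $D$ and multipliers of norm at most $R$, divide $z$ by $D$ and the objective by $DR$. Assumption B then refers to $\xi_j/R$ and $c/(mD)$.

The bound $R$ need not grow with $m$. Suppose that $\operatorname{dom}\mathcal V_\xi$ contains the ball of radius $m\varrho$ about $c$, and that the objective varies by at most $m\varrho R$ on the product of the domains. Then the subgradient inequality gives $\|\lambda^*\|\le R$.

**Remark 2.2** Gaussian noise of standard deviation $\varsigma$ is covered with $\omega=r/\varsigma$, where $r=4\sqrt{n+\ln m}$, provided $1\le\omega\le m$. Failure probabilities are at most doubled.

To see this, replace the exponent $\|x\|^2/2$ of the standard Gaussian by $r\|x\|-r^2/2$ for $\|x\|>r$. The new exponent is $r$-Lipschitz and no larger than the old one. On $\|x\|>r$ it is at least $r^2/4+r\|x\|/4$, so the normalizing constant increases by at most $\mathrm e^{-r^2/4}(8\sqrt n/r)^n\le \mathrm e^{-r^2/4}(2\pi)^{n/2}$. The joint Gaussian density is therefore at most $(1+\mathrm e^{-r^2/4})^{m+1}\le2$ times the modified one.

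We need one consequence of the area formula [24]. If $E\subset\mathbb R^N$ is Borel, $\Pi:E\to\mathbb R^N$ is nonexpansive and $f\ge0$ is Borel, then

$$\int_{\Pi(E)}f\le\int_Ef\circ\Pi.\tag{2.3}$$

The first lemma is a weighted form of the classical contact-set argument of Alexandrov and Jensen; see [25, Lemma A.3].

**Lemma 2.1** *Let $F$ be closed, proper and convex on $\mathbb R^N$, with bounded domain. Let $z^\circ\in\mathbb R^N$ and $t>0$. Suppose that $\zeta$ has a density $f$ with $f(y-t(z-z^\circ))\le\mathrm e^\gamma f(y)$ for all $y\in\mathbb R^N$ and $z\in\operatorname{dom}F$. Then, with probability at least $1-\gamma$, there is a point $z(\zeta)$ such that*

$$F(z)-F(z(\zeta))-\langle\zeta,z-z(\zeta)\rangle\ge\tfrac t2\|z-z(\zeta)\|^2\qquad\forall z.\tag{2.4}$$

**Proof** Let $E$ be the set of $\zeta$ with this property. It is closed, by boundedness of the domain and lower semicontinuity. Adding (2.4) for two points of $E$ gives

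$$\langle\zeta-\zeta',z(\zeta)-z(\zeta')\rangle\ge t\|z(\zeta)-z(\zeta')\|^2.$$

Hence $\Pi(\zeta)=\zeta-t(z(\zeta)-z^\circ)$ is nonexpansive on $E$.

The map $\Pi$ is onto $\mathbb R^N$. Indeed, given $y$, let $\hat z$ minimize $F(z)-\langle y,z\rangle-\frac t2\|z-z^\circ\|^2$. Then (2.4) holds for $\zeta=y+t(\hat z-z^\circ)$ with $z(\zeta)=\hat z$. By (2.3), $1\le\int_Ef\circ\Pi\le\mathrm e^\gamma\,\mathbb P(\zeta\in E)$. □

The second lemma bounds the curvature of a sum of dual functions at a fixed point, at all scales simultaneously.

**Lemma 2.2** *Let Assumptions A and B hold. Fix $\lambda\in\mathbb R^n$, a nonempty set $J$ of blocks and a coordinate $i$. For every $A>0$,*

$$\mathbb P\Big(\sup_{t>0}t^{-2}\sum_{j\in J}D_j(\lambda,t\mathbf e_i)>A|J|\omega\Big)\le\frac{21}A .$$

**Proof** We may assume $A\ge4$. Let $M_j$ be the second derivative of the convex function $x\mapsto h_j(\lambda+\xi_j+x\mathbf e_i)$, regarded as a measure on $\mathbb R$. The $M_j$ are independent, and each has total mass at most $1$. Put $M=\sum_{j\in J}M_j$ and $t_0=1/(|J|\omega)$. We have

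$$\sum_{j\in J}D_j(\lambda,t\mathbf e_i)=\int(t-|x|)_+\,dM(x)\le t\,M([-t,t]).$$

It therefore suffices to bound the probability that

$$M([-t,t])>At/t_0\tag{2.5}$$

for some $t>0$.

Given its other coordinates, the $i$-th coordinate of $\xi_j$ has a density with $\omega$-Lipschitz logarithm. Such a density is at most $\omega/2$. Varying this coordinate translates $M_j$, so $\mathbb EM_j([-t,t])\le\omega t$. Thus the mean and the variance of $M([-t,t])$ are both at most $t/t_0$.

*Large scales.* If (2.5) holds with $2^{l-1}t_0\le t<2^lt_0$ and $l\ge1$, then $M([-2^lt_0,2^lt_0])$ exceeds its mean by at least $A2^{l-2}$. By Chebyshev's inequality, these events have total probability at most

$$\sum_{l\ge1}16A^{-2}2^{-l}\le4/A.$$

*Small scales.* Let $\mathcal B$ be the set of $x\in[-t_0,t_0]$ such that $M([x-t,x+t])>At/t_0$ for some $t<t_0$. The Hardy–Littlewood maximal inequality, with constant $3$, gives

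$$|\mathcal B|\le6t_0A^{-1}M([-2t_0,2t_0]).$$

Hence $\mathbb E|\mathcal B|\le12t_0/A$. For $|x|\le t_0$, translating all $\xi_j$, $j\in J$, by $x\mathbf e_i$ changes their joint density by a factor of at most $\mathrm e$. So $\mathbb P(0\in\mathcal B)\le\mathrm e\,\mathbb P(x\in\mathcal B)$. Averaging over $x$ gives $\mathbb P(0\in\mathcal B)\le6\mathrm e/A\le17/A$. □

## 3 A Shapley–Folkman principle for ADMM

We first describe a class of schemes that contains (1.2) and (1.3), and then prove the convergence theorem for the whole class.

### 3.1 Algorithm

**Algorithm: a general ADMM scheme for (2.1).**

Fix $\beta>0$, $T>0$, $\alpha\in(0,2)$, real numbers $\pi_j,s_j$, and a lower triangular matrix $(L_{ji})$ with positive diagonal. Given $(z^k,\lambda^k)$, put $r^k=\sum_jz_j^k-c$ and compute

$$\begin{cases}\bar z_j^k=\arg\min_z\Big\{\theta_j(z)-\big\langle\xi_j+\lambda^k-\beta\pi_jr^k-\beta\sum_{i<j}L_{ji}d_i^k,\ z\big\rangle+\frac{\beta L_{jj}}2\|z-z_j^k\|^2\Big\},\\ d_j^k=\bar z_j^k-z_j^k,\qquad j=1,\dots,m,\\ z^{k+1}=z^k+\alpha d^k,\\ \lambda^{k+1}=\lambda^k-\alpha\beta\big(Tr^k+\sum_js_jd_j^k\big).\end{cases}\tag{3.1}$$

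**Remark 3.1** The scheme (1.2) is the case $\alpha=1$, $\pi_j=1$, $s_j=T$ and $L_{ji}=1$ for $i\le j$.

The scheme (1.3) has $T=\tau+s$ and the following coefficients, all other $L_{ji}$ being zero:

- for $j\le p$: $\pi_j=1$, $s_j=T$ and $L_{jj}=1+\sigma$;
- for $j>p$: $\pi_j=1+\tau$, $s_j=s$, $L_{jj}=1$, and $L_{ji}=1+\tau$ for $i\le p$.

Given a KKT pair, introduce the errors $v^k=z^k-z^*$ and $\ell^k=(\lambda^k-\lambda^*)/\beta$. We use the linear relations

$$\begin{aligned}&d^k=(v^{k+1}-v^k)/\alpha,\qquad \bar v^k=v^k+d^k,\qquad r^k=\textstyle\sum_jv_j^k,\qquad \bar r^k=\sum_j\bar v_j^k,\\ &\ell^{k+1}=\ell^k-\alpha\big(Tr^k+\textstyle\sum_js_jd_j^k\big),\\ &g_j^k=\ell^k-\pi_jr^k-\textstyle\sum_{i\le j}L_{ji}d_i^k,\qquad u^k=\ell^k+\sum_j(s_j-T)v_j^k.\end{aligned}\tag{3.2}$$

They imply $u^{k+1}=u^k-\alpha T\bar r^k$. The optimality conditions of the subproblems are

$$\beta g_j^k\in\partial\Delta_j(\bar v_j^k).\tag{3.3}$$

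For an index set $I$, a symmetric matrix $(P_{ij})_{i,j\in I}$, numbers $\mu_j$ and $B>0$, set

$$E_k=\frac{\|u^k\|^2}{2\alpha T}+\sum_{i,j\in I}P_{ij}\langle v_i^k,v_j^k\rangle,$$

$$R_k=E_{k+1}-E_k+\frac{\|\bar r^k\|^2}B+\sum_{j=1}^m\langle g_j^k,\bar v_j^k\rangle+\sum_{j\in I}\mu_j\langle g_j^k-g_j^{k-1},\bar v_j^k-\bar v_j^{k-1}\rangle.\tag{3.4}$$

The two occurrences of $\langle\ell^k,\bar r^k\rangle$ in (3.4) cancel. Through (3.2), $R_k$ is therefore a quadratic form in $(v^{k-1},v^k,v^{k+1})$ alone.

**Definition 3.1** *Let $B\ge\max\{2,n\}$. The scheme (3.1) is $n$-contractive with constant $B$ if the following hold.*

1. *The numbers $|L_{ji}|,|\pi_j|,|s_j|,T,1/T,1/\alpha,1/(2-\alpha)$ are at most $B$.*
2. *For each $I$ with $|I|\le n$, there are $\mu_j\in[0,B]$ and a positive semidefinite $P$ with $|P_{ij}|\le B$ such that $R_k\le0$ for all vectors $v^{k-1},v^k,v^{k+1}$ that vanish outside $I$.*

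**Remark 3.2** This is an algebraic condition on the coefficients, and it involves neither $\beta$ nor the objectives. By (3.3), the two sums in (3.4) are nonnegative along the iteration. The condition thus gives the usual contraction inequality $E_{k+1}\le E_k-\|\bar r^k\|^2/B$ when only $n$ blocks are present. The matrix $P$ may depend on $I$, and nothing is required of larger sets of blocks.

### 3.2 Convergence analysis

Let Assumptions A and B hold, and fix $\delta\in(0,1)$.

If every block were $\mu$-strongly convex, the Cauchy–Schwarz inequality would give $\|v\|_1^2\le2m\Delta(v)/\mu$. The next lemma gives an inequality of this form for arbitrary convex blocks, after $n$ of them are removed. Lemma 2.2 cannot be applied directly at $\lambda^*$, because $\lambda^*$ depends on the data and may lie on kinks of the $h_j$ with probability one. The proof confines this bias to $n$ blocks.

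**Lemma 3.1** *Outside an event of probability at most $\delta/3$, whenever (2.1) has a KKT pair there is a set $I$ with $|I|\le n$ such that*

$$\|v_{I^c}\|_1^2\le\frac{2^{12}n^3\omega^2}\delta\;m\,\Delta(v)\qquad\forall v.\tag{3.5}$$

**Proof** Put $A=2^{10}n\omega/\delta$ and

$$\Lambda_J(\lambda,\xi)=\max_{i\le n}\ \sup_{t>0}\ t^{-2}\sum_{j\in J}D_j(\lambda,t\mathbf e_i).$$

This function is lower semicontinuous in $(\lambda,\xi)$ and subadditive in $J$. Call $(\lambda,\xi)$ *bad* if $\Lambda_{I^c}(\lambda,\xi)>Am\omega$ for every $I$ with $|I|\le n$. The bad pairs form an open set.

*Step 1: a smooth change of variables.* Let $h_j^\varepsilon$ be a standard mollification of $h_j$. It is smooth and convex, and its gradients lie in the closure of $\operatorname{dom}\theta_j$. For each $\xi$, the map

$$\lambda\mapsto S(\lambda,\xi)=\varepsilon\lambda+\sum_j\nabla h_j^\varepsilon(\lambda+\xi_j)$$

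is a diffeomorphism of $\mathbb R^n$. Let $\lambda^\varepsilon$ solve $S(\lambda,\xi)=c$. Then $(\lambda^\varepsilon,\xi)$ has the density

$$\psi(S(\lambda,\xi))\,\det\Big(\varepsilon\,\mathrm{Id}+\sum_jH_j\Big)\prod_j\varphi_j(\xi_j),\qquad H_j=\nabla^2h_j^\varepsilon(\lambda+\xi_j).\tag{3.6}$$

*Step 2: the Jacobian involves $n$ blocks at a time.* Apply the Cauchy–Binet formula to the $n$-row matrix $[\sqrt\varepsilon\,\mathrm{Id},H_1^{1/2},\dots,H_m^{1/2}]$. The determinant in (3.6) is the sum of its squared $n\times n$ minors. Each minor uses columns from at most $n$ of the matrices $H_j^{1/2}$. Collecting terms gives

$$\det\Big(\varepsilon\,\mathrm{Id}+\sum_jH_j\Big)=\sum_{|I|\le n}W_I,$$

where $W_I\ge0$ depends only on $\lambda$ and $(\xi_j)_{j\in I}$. The law (3.6) is thus a sum of measures $\mathbb P_I$ with densities $\psi(S)W_I\prod_j\varphi_j$.

*Step 3: the remaining blocks are nearly unbiased.* Fix $I$. Partition $I^c$ into sets $J$ of size at most $\lfloor m/\omega\rfloor$. Since $1\le\omega\le m$, at most $3\omega$ sets are needed.

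For one such $J$, fix $\lambda$ and all $\xi_j$ with $j\notin J$. Then $W_I$ is constant. As $(\xi_j)_{j\in J}$ varies, $S$ stays in a set of diameter at most $|J|\le m/\omega$, so $\psi(S)$ varies by a factor of at most $\mathrm e$. Under $\mathbb P_I$, the conditional density of $(\xi_j)_{j\in J}$ is therefore at most $\mathrm e\prod_{j\in J}\varphi_j$.

By Lemma 2.2, the event $\Lambda_J>A|J|\omega$ carries at most a fraction $21\mathrm en/A$ of the mass of $\mathbb P_I$. By subadditivity, every bad pair lies in one of these events. Summing over $J$ and then over $I$ gives

$$\mathbb P\big((\lambda^\varepsilon,\xi)\text{ is bad}\big)\le63\,\mathrm e\,n\omega/A\le\delta/3.$$

*Step 4: removing the mollification.* The point $\lambda^\varepsilon$ minimizes

$$\tfrac\varepsilon2\|\lambda\|^2+\sum_jh_j^\varepsilon(\lambda+\xi_j)-\langle c,\lambda\rangle.$$

As $\varepsilon\to0$, these convex functions converge locally uniformly to $\sum_jh_j(\lambda+\xi_j)-\langle c,\lambda\rangle$. Hence $\lambda^\varepsilon\to\lambda^*$ whenever the multiplier is unique. The bad set is open and does not depend on $\varepsilon$. By Fatou's lemma, the probability that a multiplier exists and $(\lambda^*,\xi)$ is bad is at most $\delta/3$.

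If $(\lambda^*,\xi)$ is not bad, choose $I$ with $|I|\le n$ and $\Lambda_{I^c}(\lambda^*,\xi)\le Am\omega$. Summing (2.2) over $j\notin I$ with $y=t\mathbf e_i$ gives

$$\Delta(v)\ge t\sum_{j\notin I}|\langle\mathbf e_i,v_j\rangle|-Am\omega t^2.$$

Optimizing over $t$ and summing over $i$ yields $\|v_{I^c}\|_1\le2n\sqrt{Am\omega\Delta(v)}$, which is (3.5). □

The next lemma controls the exceptional blocks and the multiplier.

**Lemma 3.2** *Put $t_1=\delta m/(6\omega)$. Outside an event of probability at most $2\delta/3$, every KKT pair with $\|\lambda^*\|\le1$ has the following properties.*

*(i) For all $v$,*

$$\|v\|^2\le\frac{18\omega m}\delta\Delta(v)+\frac{9\omega^2}\delta\Big\|\sum_jv_j\Big\|^2.\tag{3.7}$$

*(ii) For every $y$ with $\|y\|\le t_1/2$, there is $w$ with $\sum_jw_j=y$ and $\Delta(w)\le\|y\|^2/(2t_1)$.*

**Proof** (i) Let $K=\omega/m$ and $t=\delta/(9\omega m)$. For $c'\in\mathbb R^n$ define

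$$F_{c'}(z)=\sum_j\theta_j(z_j)+\frac K2\Big\|\sum_jz_j-c'\Big\|^2.$$

Call $(\xi,c')$ *regular* if (2.4) holds for $F=F_{c'}$ and $\zeta=\xi$. The regular pairs form a closed set. Apply Lemma 2.1 with $z^\circ\in\prod_j\operatorname{dom}\theta_j$ and $\gamma=m\omega t$. For each fixed $c'$, the pair fails to be regular with probability at most $\delta/9$.

Given a KKT pair, take $c'=c+\lambda^*/K$. Up to an additive constant,

$$F_{c'}(z^*+v)-\langle\xi,z^*+v\rangle=\Delta(v)+\frac K2\Big\|\sum_jv_j\Big\|^2 .$$

This is minimized at $v=0$, so regularity of $(\xi,c')$ implies (3.7).

It remains to account for the dependence of $c'$ on $\xi$. Since $\lambda^*\in\partial\mathcal V_\xi(c)$, we have $c=\Pi_\xi(c')$, where $\Pi_\xi$ is the proximal map of $\mathcal V_\xi/K$. Define

$$\mathcal E_\xi=\{c'\mid(\xi,c')\text{ is not regular and }\|c'-\Pi_\xi(c')\|\le1/K\}.$$

Every $c$ for which (i) fails lies in $\Pi_\xi(\mathcal E_\xi)$. The map $\Pi_\xi$ is nonexpansive, and $\psi\circ\Pi_\xi\le\mathrm e\,\psi$ on $\mathcal E_\xi$. By (2.3) and Fubini's theorem, the failure probability is at most

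$$\mathrm e\;\mathbb E_\xi\int_{\mathcal E_\xi}\psi\le\mathrm e\delta/9\le\delta/3 .$$

(ii) Fix $\xi$. Apply Lemma 2.1 to $\sum_jh_j(\lambda+\xi_j)$ restricted to $\|\lambda\|\le2$, with $\zeta=c$, $z^\circ=0$, $t=t_1$ and $\gamma=2t_1\omega/m=\delta/3$. Outside an event of probability $\delta/3$, we obtain

$$\chi(y'):=\sum_j\Delta_j^*(y')\ge\frac{t_1}2\|y'\|^2\qquad\text{for }\|y'\|\le1 .$$

Convexity then gives $\chi(y')\ge t_1\|y'\|/2$ for $\|y'\|\ge1$. The closed convex function $y\mapsto\min\{\Delta(w)\mid\sum_jw_j=y\}$ has conjugate $\chi$. For $\|y\|\le t_1/2$, its value is therefore

$$\sup_{y'}\{\langle y,y'\rangle-\chi(y')\}\le\|y\|^2/(2t_1).\qquad\square$$

The rest of the analysis is deterministic. As in the strongly convex case [10, 11], a small penalty lets the growth of the objective absorb the cross terms.

Fix a KKT pair and a set $I$ for which the conclusions of Lemmas 3.1 and 3.2 hold. Let the scheme be $n$-contractive with constant $B$, and take the $P$ and $\mu_j$ belonging to $I$. Suppose that

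$$\beta=\frac bm,\qquad0<b\le\frac{\delta^2}{B^a\omega^4},\tag{3.8}$$

where $a$ is a sufficiently large absolute constant. Below, $C$ denotes a power of $B$ whose exponent is an absolute constant independent of $a$. Its value may change from line to line.

Put

$$\Gamma=\frac\Delta\beta,\qquad\epsilon=\frac{2^{12}n^3\omega^2b}\delta,\qquad\kappa=\frac{18n\omega^2}\delta,\qquad\mathcal N(v)=\frac{\|v\|_1^2}\kappa+\frac{\|v_{I^c}\|_1^2}\epsilon .$$

Then $b\le\epsilon\le\kappa\epsilon\le B^{21-a}$, and $\sqrt{\mathcal N}$ is a norm. Inequality (3.5) reads $\|v_{I^c}\|_1^2\le\epsilon\Gamma(v)$. Combining it with (3.7) and $\|v\|_1^2\le2n\|v\|^2+2\|v_{I^c}\|_1^2$ gives

$$\|v\|_1^2\le3\epsilon\,\Gamma(v)+\kappa\Big\|\sum_jv_j\Big\|^2,\qquad\mathcal N(v)\le2\Gamma(v)+\Big\|\sum_jv_j\Big\|^2.\tag{3.9}$$

Finally, set $\nu_k=\mathcal N(v^k)$, $c_1=1/(16B^3)$ and

$$\Phi_k=E_k+(4B-1)c_1\nu_k+\tfrac32c_1\nu_{k-1}.$$

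**Lemma 3.3** *Let $k\ge1$, and let $\eta$ satisfy $0\le\eta\le\beta t_1/2$ and $\eta\|\ell^k\|\le t_1/2$. Then*

$$\Phi_{k+1}\le\Phi_k-\frac{c_1}2(\nu_k+\nu_{k-1})-\frac\eta2\|\ell^k\|^2.\tag{3.10}$$

**Proof** Write $\Sigma_k=\nu_{k-1}+\nu_k+\nu_{k+1}$. The form $R_k$ is a linear combination of inner products $\langle v_i^{k'},v_j^{k''}\rangle$ with $k',k''\in\{k-1,k,k+1\}$. By (3.2), each coefficient is at most $C$ in absolute value, whatever $m$ is. The terms with $i,j\in I$ have a nonpositive sum by Definition 3.1. Every other term has a factor from $I^c$. Hence

$$R_k\le C\Big(\sum_{k'}\|v^{k'}\|_1\Big)\Big(\sum_{k'}\|v^{k'}_{I^c}\|_1\Big)\le C\sqrt{\kappa\epsilon}\;\Sigma_k.\tag{3.11}$$

By Lemma 3.2(ii), there is $w$ with

$$\sum_jw_j=\eta\ell^k,\qquad\Gamma(w)\le\frac{\eta^2\|\ell^k\|^2}{2\beta t_1}\le\frac\eta4\|\ell^k\|^2.$$

Since $\kappa\eta\le\frac32n\omega b\le\epsilon$, inequality (3.9) gives $\|w\|_1^2\le2\epsilon\eta\|\ell^k\|^2$. By (3.2), we also have $\max_j\|g_j^k-\ell^k\|\le C\sqrt{\kappa\Sigma_k}$. The subgradient inequality for (3.3) and Young's inequality now yield

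$$\begin{aligned}\sum_j\langle g_j^k,\bar v_j^k\rangle&\ge\Gamma(\bar v^k)-\Gamma(w)+\sum_j\langle g_j^k,w_j\rangle\\&\ge\Gamma(\bar v^k)+\tfrac34\eta\|\ell^k\|^2-C\sqrt{\kappa\epsilon\,\eta\,\Sigma_k}\,\|\ell^k\|\\&\ge\Gamma(\bar v^k)+\tfrac12\eta\|\ell^k\|^2-C\kappa\epsilon\,\Sigma_k.\end{aligned}\tag{3.12}$$

The last sum in (3.4) is nonnegative by monotonicity of $\partial\Delta_j$. For large $a$ we have $C(\sqrt{\kappa\epsilon}+\kappa\epsilon)\le c_1$. By (3.9) and $B\ge2$, we also have $\Gamma(\bar v^k)+\|\bar r^k\|^2/B\ge\mathcal N(\bar v^k)/B$. Thus (3.4), (3.11) and (3.12) give

$$E_{k+1}-E_k\le-\frac1B\mathcal N(\bar v^k)-\frac\eta2\|\ell^k\|^2+c_1\Sigma_k.\tag{3.13}$$

Next, $v^{k+1}=(1-\alpha)v^k+\alpha\bar v^k$ with $|1-\alpha|\le1-1/B$ and $\alpha<2$. The triangle inequality and convexity of the square give $\nu_{k+1}\le(1-1/B)\nu_k+4B\,\mathcal N(\bar v^k)$. Equivalently,

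$$\frac1B\mathcal N(\bar v^k)\ge4Bc_1(\nu_{k+1}-\nu_k)+4c_1\nu_k.$$

Substituting this into (3.13) and using the definition of $\Phi_k$ gives (3.10). □

**Theorem 3.1** *There is an absolute constant $a$ with the following property. Let Assumptions A and B hold and let $\delta\in(0,1)$. Outside an event of probability at most $\delta$, whenever (2.1) has a multiplier of norm at most $1$, its KKT pair is unique and the following holds.*

*For every scheme that is $n$-contractive with constant $B$, every $\beta$ satisfying (3.8), and every starting point with $z_j^0\in\operatorname{dom}\theta_j$ and $\|\lambda^0\|\le1$,*

$$\sum_{j=1}^m\|z_j^k-z_j^*\|+\|\lambda^k-\lambda^*\|\le\frac m{b^2}\exp\Big(-\frac{b\,\delta}{B^a\omega}\,k\Big),\qquad k\ge1.\tag{3.14}$$

*For the largest $b$ allowed by (3.8), the exponent is $-k/N$ with $N=B^{2a}\omega^5/\delta^3$, which does not depend on $m$.*

**Proof** Exclude the events of Lemmas 3.1 and 3.2. The multiplier is almost surely unique, and uniqueness of $z^*$ follows from (3.7).

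We first bound the multipliers along the iteration. Since $\|v^0\|_1\le m$ and $\|\bar v^k\|_1\le m$, induction gives $\|v^k\|_1\le2Bm$. Consequently,

$$\beta\|v^k\|_1\le1,\qquad\beta\|u^k-\ell^k\|\le2B,\qquad\beta^2\nu_k\le8B^2b^2/\epsilon\le1 .$$

Together with $\beta\|\ell^0\|\le2$ and $u^1=u^0-\alpha T\bar r^0$, these bounds show that $\beta^2\Phi_1\le C$. Lemma 3.3 with $\eta=0$ gives $\Phi_k\le\Phi_1$. Since $P$ is positive semidefinite, $\|u^k\|^2\le2\alpha T\Phi_k$. Hence $\beta\|\ell^k\|\le\rho$ for all $k$, where $\rho\ge1$ is a fixed power of $B$.

We may therefore apply Lemma 3.3 at every step with

$$\eta=\frac{\beta t_1}{2\rho}=\frac{b\delta}{12\omega\rho}.$$

From the definitions, $\Phi_k\le C\big(\|\ell^k\|^2+\kappa\nu_k+\kappa\nu_{k-1}\big)$. Since $\kappa\eta\le\epsilon\le c_1$, inequality (3.10) gives $\Phi_{k+1}\le(1-\eta/C)\Phi_k$.

In the other direction, $\|v^k\|_1^2+\|\ell^k\|^2\le C\kappa\Phi_k$. As $\beta\le1$, the left side of (3.14) is at most

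$$C\sqrt\kappa\,\beta^{-1}\exp(-\eta k/C).$$

For large $a$ we have $C\sqrt\kappa\le1/b$ and $\eta/C\ge b\delta/(B^a\omega)$. This proves (3.14). □

The theorem has a qualitative form in which no probability distribution appears.

**Theorem 3.2** *Let $\theta_1,\dots,\theta_m$ be closed proper convex functions with bounded domains, and let the scheme be $n$-contractive. For Lebesgue almost every $(\xi,c)$ for which (2.1) is feasible, and for every $R>0$, there is $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0]$, the iterates converge linearly to the unique KKT pair, uniformly over $z_j^0\in\operatorname{dom}\theta_j$ and $\|\lambda^0\|\le R$.*

**Proof** Rescaling the variables or the objective changes only the penalty in (3.1), so we may impose Assumption A. For each integer $R'\ge1$, divide the objective by $R'$ and give the rescaled data any densities satisfying Assumption B with $\omega=1$.

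Apply Theorem 3.1 with $\delta=1/l$ for $l=2,3,\dots$. The data that are exceptional for every $l$ have probability zero. Since the densities are positive, they form a Lebesgue null set. Discard these sets for all $R'$, together with the null set of feasible data that have no multiplier. For any remaining data, choose $R'\ge\max\{R,\|\lambda^*\|\}$ and an $l$ for which the data are not exceptional. □

## 4 Applications

We now verify Definition 3.1 for the two schemes of the introduction. The limits of the results are tested on one family of linear programs. Let $a_1,\dots,a_n$ be linearly independent unit vectors in $\mathbb R^n$. Give each block a type $i(j)\in\{1,\dots,n\}$, using every type, and let

$$\theta_j=\text{the indicator function of the segment }[0,1]\,a_{i(j)}.\tag{4.1}$$

**Lemma 4.1** *For almost every feasible $(\xi,c)$, problem (2.1) with (4.1) has a unique KKT pair, in which exactly one block of each type lies strictly inside its segment. Let $M$ be the iteration matrix of (3.1), restricted to these $n$ blocks, for the problem $\min\{0\mid\sum_ia_ix_i=0\}$.*

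*Suppose that the error of the full iteration is at most $C_0\vartheta^k$, with $\vartheta<1$, for all starting points near the KKT pair that satisfy $z_j^0\in\operatorname{dom}\theta_j$. Then the spectral radius of $M$ is at most $\vartheta$.*

**Proof** In the basis $(a_i)$, the problem separates into $n$ continuous knapsack problems. For almost all data their costs are distinct and their right-hand sides are not integers. Each then has exactly one fractional variable, and all its other reduced costs are nonzero.

Start the nonfractional blocks at their optimal values. While the iterates are near the KKT pair, these blocks do not move and the bounds on the fractional blocks are inactive. The errors then evolve by $M$.

The uniform error bound, together with continuity of the iteration map, shows that trajectories starting sufficiently close to the KKT pair never leave this neighborhood. Hence $\|M^k\|=O(\vartheta^k)$. □

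### 4.1 Results on the partial PPA symmetric ADMM

**Theorem 4.1** *Let $p'=\min\{p,n\}$ and $q'=\min\{q,n\}$. Suppose that $\sigma\ge p'-1$ and that (1.4) holds with $q'$ in place of $q$. Then (1.3) is $n$-contractive, with a constant depending only on $n,p',q',\tau,s,\sigma,\alpha$. In particular, for all $p$ and $q$ one may take*

$$\tau=-1,\qquad s=2,\qquad\sigma=n-1,\qquad\alpha=\frac1{2n},\qquad B=16n^2.\tag{4.2}$$

*Theorems 3.1 and 3.2 therefore apply to these parameters, under their respective assumptions.*

**Proof** We use the metric of [7], restricted to $I$. Let $U$ and $V$ be the sums of the $v_j$ over the first and second groups. Let $X$ and $Y$ be the corresponding sums of the $d_j$. Put

$$G(v)=\sum_jL_{jj}\|v_j\|^2-\|U\|^2-\tau\|V\|^2 .$$

If $v$ vanishes outside $I$, the Cauchy–Schwarz inequality gives $G(v)\ge(1/q'-\tau)\|V\|^2\ge0$. Take $\mu_j=0$, and let $P$ represent $G/(2\alpha)$ on $I$.

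Dropping the index $k$ and using $u=\ell-\tau V$, we have

$$\sum_j\langle g_j,\bar v_j\rangle=\langle\ell,\bar r\rangle-\langle r,U+X\rangle-(1+\tau)\langle r+X,V+Y\rangle-\sum_jL_{jj}\langle d_j,v_j+d_j\rangle,$$

$$E_{k+1}-E_k=-\langle\ell-\tau V,\bar r\rangle+\frac{\alpha T}2\|\bar r\|^2+\sum_jL_{jj}\langle d_j,v_j\rangle-\langle U,X\rangle-\tau\langle V,Y\rangle+\frac\alpha2G(d).$$

Add these identities and use $r=U+V$ and $\bar r=r+X+Y$. The result is

$$R_k=-\Big(1-\frac\alpha2\Big)G(d)+(1-\tau)\langle\bar r,Y\rangle-\Big(1-\frac{\alpha T}2-\frac1B\Big)\|\bar r\|^2 .$$

Insert $G(d)\ge(1/q'-\tau)\|Y\|^2$ and maximize over $Y$. This gives $R_k\le(1/B-c_0)\|\bar r\|^2$, where

$$c_0=1-\frac{\alpha T}2-\frac{q'(1-\tau)^2}{2(2-\alpha)(1-q'\tau)}.$$

The hypothesis says that $c_0>0$, so every sufficiently large $B$ is admissible.

For (4.2), the smallest value of $c_0$ occurs at $q'=n$, where

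$$c_0=\frac{(2-\alpha)^2(n+1)-4n}{2(2-\alpha)(n+1)}\ge\frac1{16n}.$$

The entries of $P$ are at most $2n^2$ in absolute value, so $B=16n^2$ suffices. □

When $p=1$, the theorem allows $\sigma=0$, so that no subproblem carries a proximal term. The next result shows that a rate independent of $m$ requires leaving the worst-case parameter region.

**Theorem 4.2** *Fix $p$ and $q$. Suppose that $(\beta,\tau,s,\sigma,\alpha)$, with $\sigma>-1$, make (1.3) converge from every starting point on every problem (1.1) that has a saddle point and full column rank matrices. Consider (4.1) with $n=1$, and let $m'$ be the size of the group containing the fractional block. For almost all feasible data, an error bound $C_0\mathrm e^{-k/N}$ of the kind in Lemma 4.1 requires $N\ge m'-2$.*

**Proof** Consider a scalar problem with zero objective and $c=0$. Let $l$ blocks of one group range over $\mathbb R$, and fix all other blocks at $0$. Let $r$ be the sum of the free blocks. For the second group, put $y=\ell+sr$ and $h=l$. For the first group, put $y=\ell+Tr$ and $h=l/(1+\sigma)$. In both cases $(r,y)$ evolves by

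$$M(h)=\begin{pmatrix}1-\alpha h(1+T)&\alpha h\\-\alpha T&1\end{pmatrix},\qquad\det M(h)=1-\alpha h(1+T-\alpha T).\tag{4.3}$$

The determinant is affine in $l$ and equals $1$ at $l=0$. Convergence for $l=m'$ forces it to be at least $-1$ there. At $l=1$ it is therefore at least $1-2/m'$.

Lemma 4.1 gives $\mathrm e^{-2/N}\ge1-2/m'$. For $m'>2$, the inequality $-\ln(1-2/m')\le2/(m'-2)$ yields $N\ge m'-2$. For $m'\le2$ there is nothing to prove. □

For example, let $p=q=m/2$ and fix $\omega$ and $\delta$. On these knapsack problems, every parameter choice that is safe in the worst case needs $\Omega(m)$ iterations per digit, whatever the penalty. In the setting of Theorem 3.1, the choice (4.2) reaches total error $\varepsilon$ in $O(\log(m/\varepsilon))$ iterations.

**Remark 4.1** For $\tau=-1$, $s=2$ and $\alpha\le1$, the order $1/n$ in (4.2) cannot be improved. In (4.1), take $\langle a_i,a_l\rangle=1/2$ for $i\ne l$, and take data whose fractional blocks all lie in the second group. Consider the plane on which the error of the fractional block of type $i$ is $xa_i$, with a common $x$, and $\ell$ is parallel to $\sum_ia_i$. This plane is invariant, and the iteration acts on it by (4.3) with $h=(n+1)/2$. The requirement $\det M(h)\ge-1$ forces $\alpha\le4/(n+1)$.

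### 4.2 Results on the direct extension of ADMM

**Theorem 4.3** *(i) If $n\le2$ and $0<T<(1+\sqrt5)/2$, then (1.2) is $n$-contractive for every $m\ge2$, with a constant depending only on $T$. Theorems 3.1 and 3.2 therefore apply to it, under their respective assumptions.*

*(ii) If $n=3$, $T=1$ and $m\ge3$, there are blocks satisfying Assumption A for which the uniform linear convergence of Theorem 3.2 fails for almost every feasible $(\xi,c)$ and every $\beta>0$, once $R>\|\lambda^*\|$.*

**Proof** (i) It suffices to treat $I=\{i,j\}$ with $i<j$, since smaller sets follow by restriction. We use the classical two-block estimate of [1]. Take $\mu_i=0$, $\mu_j=1$ and

$$E_k=\frac{\|\ell^k\|^2}{2T}+\frac12\|v_j^k\|^2+\frac{(1-T)^2}2\|v_i^k+v_j^k\|^2 .$$

For vectors that vanish outside $I$, the relations (3.2) give

$$g_i^k=\ell^k-\bar r^k+d_j^k,\qquad g_j^k=\ell^k-\bar r^k,$$

$$g_j^k-g_j^{k-1}=(1-T)r^k-\bar r^k,\qquad\bar v_j^k-\bar v_j^{k-1}=d_j^k.$$

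Substitution in (3.4) yields

$$R_k=\Big(\frac1B-\frac{1+T-T^2}2\Big)\|\bar r^k\|^2-\frac12\|d_j^k-(1-T)r^k\|^2 .$$

Since $1+T-T^2>0$, this is nonpositive for sufficiently large $B$.

(ii) In (4.1), let $a_1,a_2,a_3$ be the normalized columns of

$$\begin{pmatrix}1&1&1\\1&1&2\\1&2&2\end{pmatrix},$$

and order the blocks by type. The fractional blocks are then updated in the order $a_1,a_2,a_3$. Chen, He, Ye and Yuan [2] proved that the direct three-block ADMM with unit dual step, applied to this homogeneous system, has an iteration matrix of spectral radius greater than $1$ for every $\beta>0$. Normalizing the columns does not change the iteration in the variables $z_j$. The assertion now follows from Lemma 4.1. □

## 5 Conclusions

We have studied separable convex programs with bounded domains, a bounded multiplier, and randomly perturbed costs and right-hand side. With a sufficiently small penalty of order $1/m$, an ADMM scheme needs a contraction inequality only on sets of $n$ blocks. It then converges linearly with high probability, at a rate independent of $m$. The proof rests on the fact that the Jacobian relating the multiplier to the right-hand side is a sum of nonnegative terms, each involving at most $n$ blocks.

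The admissible penalty and the exponents in the rate are conservative, and we have not tested the parameter rules numerically. It remains open how large the penalty can be, and whether perturbing the costs alone gives a rate independent of $m$.
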